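\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}

\title{Hamilton--Jacobi--Bellman Equations on Sticky Orthant Complexes and the Sharp Rate of Their Markov Chain Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted optimal control of a diffusion on an orthant complex, that is, on a union of faces of $[0,\infty)^d$. The model case is a finite system of agents sharing a sticky junction. Every face is sticky, and the control acts on the drift, on the covariance and on the rates at which the faces are left. The data are bounded, Lipschitz on each face and uniformly elliptic along it, with no compatibility between faces. We prove that the Hamilton--Jacobi--Bellman equation has a unique bounded viscosity solution, which is the value function and is $C^{1,\alpha}$ up to all corners. We then show that the Markov chain approximation with mesh $\sqrt h$ has uniform error $O(\sqrt h)$ in every dimension, although the Hessian of the solution may blow up at the corners. This rate is sharp.
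\end{abstract}

\section{Introduction}

Hamilton--Jacobi--Bellman (HJB) equations on networks describe the control of a state confined to branches that meet at junctions. When several agents use the same network, their joint state lies in a product of networks. This space consists of cells of all dimensions glued along their faces, and congestion makes the dynamics change from one cell to the next. First-order equations on stratified spaces have a well-developed theory \cite{BCbook}. Second-order equations have been treated on one-dimensional networks \cite{BLT}, for Ventcel conditions on a smooth boundary \cite{LT,BCv}, and in linear divergence form on stratified sets \cite{NP}.

On the probabilistic side, diffusions on graphs go back to \cite{FW}. A junction that delays the agent is modeled by a sticky vertex, where the process spends a positive amount of time; see \cite{BeC}. Uncontrolled sticky diffusions with corners have been constructed under structural assumptions, such as symmetry \cite{FGV,Ko}, consistency of a family of Brownian motions \cite{HW}, or reduction to a reflected Brownian motion by a time change \cite{RS}. An optimally controlled process has no reason to retain any of these structures.

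Numerically, the standard approach is to replace the diffusion by a controlled Markov chain \cite{KD}. Basti, Berry and Camilli \cite{BBC} did this for one agent on a star network with controlled drift. They proved convergence of the resulting semi-Lagrangian scheme and left its rate to experiments. Other schemes and error bounds for uncontrolled sticky diffusions in one space dimension are given in \cite{An,BH,JH}. The error estimates for Bellman equations in \cite{K2,BJ,DK,CSo} are set in Euclidean domains and do not allow for junctions.

The goal of this work is to solve and approximate the control problem for any finite number of agents, and more generally on any orthant complex. Each face carries its own controlled diffusion and its own controlled exit rates. We assume only that the data are bounded, Lipschitz on each face and uniformly elliptic along it. Theorem~\ref{thm:hjb} gives a classical solution of the HJB equation, a comparison principle and an optimal feedback. The main result, Theorem~\ref{thm:rate}, is the estimate
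\[
\|u_h-u\|_\infty\le C\sqrt h
\]
for the Markov chain scheme with mesh $\sqrt h$. It covers the sticky scheme of \cite{BBC}, and it is sharp already for that scheme. To our knowledge, neither well-posedness nor convergence was known for this control problem when the complex has corners.

The exponent does not depend on the dimension or on the ellipticity constant, whereas the regularity of $u$ does. At a corner, the H\"older exponent of $Du$ can be arbitrarily small, and the truncation error is then unbounded. Inside a face, only $C^{2,\alpha}$ estimates are available, because the covariance is controlled. We overcome the first difficulty with a discrete barrier, which shows that the chain visits the corners too rarely to accumulate the error made there. We overcome the second with a corrector that averages $u$ over all scales between $\sqrt h$ and $1$. Since the Bellman operator is a minimum, these averages are strict subsolutions by an amount that dominates the truncation error, up to terms that the barrier absorbs.

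Several ingredients have classical origins. Mollification of subsolutions is Krylov's device \cite{K2}, and the use of one-signed quantities summed over scales is close in spirit to \cite{CSi}. The polynomial approximation arguments follow \cite{CC}, and homogeneous barriers on cones go back to \cite{Mi}. Our constants depend on the number of agents and on the size of the exit rates. In particular, non-sticky Kirchhoff junctions are not covered.

The paper is organized as follows. Section~\ref{sec:prelim} introduces the complexes and the controlled diffusions. Section~\ref{sec:chain} defines the chain and states the barrier estimate. Section~\ref{sec:hjb} contains the two theorems, and Section~\ref{sec:examples} shows by explicit examples that the rate is sharp and that the corner singularities do occur. The lemmas are proved in the appendices.

\section{Orthant Complexes, Function Spaces and Diffusion Processes}\label{sec:prelim}

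Let $\cS$ be a nonempty family of subsets of $\{1,\dots,d\}$ that contains every subset of each of its members. For $x\in[0,\infty)^d$ put $S(x)=\{i:x_i>0\}$, and let $x_T$ be obtained from $x$ by setting the coordinates outside $T$ to zero. The \emph{faces} and the \emph{orthant complex} are
\[
\Gamma^S=\{x\in[0,\infty)^d:\ S(x)=S\},\qquad \Gamma=\bigcup_{S\in\cS}\Gamma^S .
\]
The face $\Gamma^\emptyset$ is the origin $O$. The exit directions of $\Gamma^S$ are indexed by $E(S)=\{j\notin S:\ S\cup\{j\}\in\cS\}$.

We denote by $\rho_1(x)\le\rho_2(x)$ the two smallest entries of the list formed by the positive coordinates of $x$ and two copies of the number $1$. Up to constants and truncation, these are the distances from $x$ to the boundary and to the corners of its own face.

A function belongs to $C^k(\Gamma)$, or to $C^{k,\alpha}(\Gamma)$, if it is continuous and its restriction to each closed face is of that class. The H\"older norms are required to be finite. At $x\in\Gamma^S$, the gradient $Du$ has the components $\partial_iu$, $i\in S\cup E(S)$, which are one-sided for $i\in E(S)$. The symbol $D^2u$ denotes the Hessian along $\Gamma^S$. The function
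\[
\Delta_Su(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}u(x_T)
\]
vanishes whenever $x_i=0$ for some $i\in S$. Consequently,
\begin{equation}\label{eq:ext}
u-\Delta_Su\qquad\text{and}\qquad \bar u=\sum_{S\in\cS}\Delta_Su
\end{equation}
are extension operators. The first extends $u|_{\partial\Gamma^S}$ to $\overline{\Gamma^S}$, and the second extends $u$ to $[0,\infty)^d$. Both are bounded in $C^{1,\alpha}$.

Fix a compact metric space $A$ of controls and a discount $\lambda>0$. The covariance $\Sigma(x,a)$, the drift $b(x,a)\in\R^d$ and the cost $f(x,a)$ satisfy the following conditions.
\begin{enumerate}
\item[\bf(H1)] They are bounded and Borel, and there is $\kappa\in(0,1]$ such that the following holds for $x\in\Gamma^S$. The symmetric matrix $\Sigma$ vanishes outside its $S\times S$ block, and this block has spectrum in $[\kappa,1/\kappa]$. Moreover, $b_j\ge0$ for $j\in E(S)$, and $b_j=0$ for $j\notin S\cup E(S)$.
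\item[\bf(H2)] On each $\Gamma^S\times A$ they are continuous, and Lipschitz in $x$ uniformly in $a$.
\end{enumerate}
Nothing relates the data on different faces. The numbers $b_j$, $j\in E(S)$, are the \emph{exit rates}, and the generator is
\[
\G^a\varphi=\tfrac12\Sigma(\cdot,a):D^2\varphi+b(\cdot,a)\cdot D\varphi .
\]
Positive constants $c,C$ may change from line to line. They depend on the data only through $d$, $\kappa$, $\lambda$, the bounds in (H1)--(H2) and the stencil bound $M$ of Section~\ref{sec:chain}.

\begin{ex}\label{ex:agents}
The star network with $N$ edges is the union of the coordinate half-axes of $\R^N$. Consider the model of \cite{BBC}, with stickiness $\eta>0$, weights $\gamma^\iota$ and vertex cost $\theta$. Dividing the coordinate on edge $\iota$ by its diffusion coefficient $\sigma^\iota$ gives $\Sigma_{\iota\iota}=1$ on that edge, $b_\iota(O)=\gamma^\iota/\eta$ and $f(O)=\theta$.

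The state space of $n$ agents is the $n$-fold product of the star, which is an orthant complex in $\R^{nN}$. A face records which agents are at the junction and which edges the others occupy. Our assumptions allow correlated noises, service rates that depend on the number of waiting agents, and a controller who decides whom to serve and where to route them.
\end{ex}

An \emph{admissible pair} from $x$ is defined on some filtered probability space. It consists of a progressively measurable $A$-valued process $a_t$ and a continuous adapted $\Gamma$-valued process $X$, with $X_0=x$, such that $X_t-\int_0^tb(X_s,a_s)\,ds$ is a martingale with covariation $\int_0^t\Sigma(X_s,a_s)\,ds$. When the coefficients do not depend on $a$, we call $X$ a \emph{weak solution}. The value function is the infimum, over admissible pairs, of
\[
J=\E\int_0^\infty e^{-\lambda t}f(X_t,a_t)\,dt .
\]

Under (H1), for every $\alpha\in(0,1)$ and $T>0$,
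\begin{equation}\label{eq:occ}
\E\int_0^T\rho_1(X_t)^{\alpha-1}\,dt\le C_{T,\alpha}.
\end{equation}
To see this, apply It\^o's formula to $\phi_n(X^i)$, where $-\phi_n''(z)=\min\{n,(z^{\alpha-1}-1)^+\}$ and $\phi_n(0)=\phi_n'(1)=0$. The functions $\phi_n$ and $\phi_n'$ are bounded uniformly in $n$, and $\Sigma_{ii}\ge\kappa$ on $\{x_i>0\}$. Letting $n\to\infty$ and summing over $i$ gives \eqref{eq:occ}.

\section{Approximation of the diffusion process on the complex: a random-walk scheme}\label{sec:chain}

\subsection{Formulation of the approximation scheme}

Let $\delta=\sqrt h$ and $\Gamma_h=\Gamma\cap\delta\mathbb Z^d$. For $x\in\Gamma_h\cap\Gamma^S$ define
\begin{align*}
L_h^a\varphi(x)&=\sum_{v\in\mathbb Z^d}p_v(x,a)\,\frac{\varphi(x+\delta v)-2\varphi(x)+\varphi(x-\delta v)}{2\delta^2},\\
\G_h^a\varphi(x)&=L_h^a\varphi(x)+\sum_{i\in S}b_i\,\frac{\varphi(x+\delta e_i)-\varphi(x-\delta e_i)}{2\delta}
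+\sum_{j\in E(S)}b_j\,\frac{\varphi(x+\delta e_j)-\varphi(x)}{\delta}.
\end{align*}
The weights, which may depend on $h$, satisfy the following conditions for some fixed $M\ge1$.
\begin{enumerate}
\item[\bf(S1)] $0\le p_v\le M$, and $p_{e_i}\ge1/M$ for $i\in S$. Moreover, $p_v=0$ unless $|v|\le M$ and $x\pm\delta v\in\overline{\Gamma^S}$.
\item[\bf(S2)] $\sum_vp_v\,v\otimes v=\Sigma(x,a)$ whenever $\rho_1(x)\ge M\delta$.
\end{enumerate}
Such weights always exist. By \cite{MW}, there is a finite set of integer vectors such that every symmetric matrix with spectrum in $[\kappa/2,1/\kappa]$ is a nonnegative combination of the corresponding matrices $v\otimes v$. Apply this to $\Sigma-\frac\kappa2I$ on $\R^S$, and use the coordinate directions alone where $\rho_1<M\delta$. No consistency with $\Sigma$ is required in that layer.

For small $h$, all off-diagonal coefficients of $\G_h^a$ are nonnegative, so $\G_h^a$ generates a Markov chain on $\Gamma_h$. As in \cite{BBC}, the chain reaches the lower-dimensional faces exactly. It leaves a face one coordinate at a time, at the rates $b_j/\delta$.

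\subsection{Occupation estimates and limits of the chain}

The truncation error of the scheme will be measured by the weight
\begin{equation}\label{eq:V}
V_h=\delta\,\rho_1^{\alpha-1}+\Bigl(\frac{\delta}{\rho_1}\Bigr)^{3/2}\rho_2^{\alpha-1}.
\end{equation}
At the corners $V_h$ is of order $\delta^{\alpha-1}$. The next lemma shows that its mean along any controlled chain is nevertheless $O(\delta)$. The proof is in Appendix~\ref{app:chain}.

\begin{lem}\label{lem:barrier}
Assume \textup{(H1)} and \textup{(S1)}, and fix $\alpha\in(0,1)$. For small $h$ there is $\Psi_h:\Gamma_h\to[0,C]$ such that
\[
\G_h^a\Psi_h\le C-V_h/\delta\qquad\text{on $\Gamma_h$, for every $a\in A$}.
\]
\end{lem}

We shall also need weak solutions for discontinuous feedback controls.

\begin{prop}\label{prop:exist}
Let $\Sigma$ and $b$ satisfy \textup{(H1)} and be independent of $a$. Then a weak solution exists from every $x\in\Gamma$. If the coefficients are continuous on each face, then the chains started at $x_h\to x$ are tight, and every limit point is a weak solution.
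\end{prop}

\begin{proof}
Suppose first that the coefficients are continuous on each face. The chains $X^h$ have bounded drift and variance rates, and jumps of size at most $M\delta$. Hence they are tight, and any limit $X$ is continuous. By Lemma~\ref{lem:barrier}, the expected time that $X^h$ spends before $T$ in the open set $\{\rho_1<r\}$ is at most $C_Tr^{1-\alpha}$. The same bound follows for $X$.

Let $\varphi\in C_c^\infty(\R^d)$, and allow constants to depend on $\varphi$. Then $|\G_h\varphi-\G\varphi|\le C\delta+C\mathbf 1_{\{\rho_1<M\delta\}}$. The function $\G\varphi$ is continuous on the closed set $\{\rho_1\ge r\}$, so it agrees there with a function continuous on $\Gamma$ and having the same bound. Replacing $\G\varphi$ by this function, we can let $h\to0$ and then $r\to0$ in the martingale identity. Thus $X$ is a weak solution.

For Borel coefficients we follow \cite[Chapter 2]{K1}. Mollify $\Sigma$ and $b$ within each face, which preserves (H1), and let $X^n$ be weak solutions for the resulting generators $\G_n$. They are tight and satisfy \eqref{eq:occ} uniformly. The covariance of $X^n_S$ is uniformly elliptic whenever $X^n_S\in\Gamma^S$. Therefore Krylov's estimate \cite[Section 2.3]{K1} gives, for $S\ne\emptyset$ and Borel $g$ vanishing outside $\Gamma^S$,
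\[
\E\int_0^T|g(X^n_S(t))|\,dt\le C_T\|g\|_{L^{d+1}(\Gamma^S)} .
\]
Any limit $X$ inherits this estimate, first for $g\in C_c(\Gamma^S)$ and then for Borel $g$. Since $\G_n\varphi\to\G\varphi$ in each $L^{d+1}(\Gamma^S)$, we may replace $\G_n\varphi$ and $\G\varphi$ by $\G_{n_0}\varphi$, with an error that vanishes as $n,n_0\to\infty$. The first part of the proof applies to $\G_{n_0}\varphi$ and gives the conclusion.
\end{proof}

\section{Semi-Lagrangian Scheme for the HJB equation}\label{sec:hjb}

From now on (H1) and (H2) are in force. The HJB equation is
\begin{equation}\label{eq:hjb}
\lambda u+\max_{a\in A}\{-\G^au-f(\cdot,a)\}=0\qquad\text{on each }\Gamma^S,\ S\in\cS .
\end{equation}
On a lower-dimensional face it is a nonlinear Ventcel condition. For the one-agent model of Example~\ref{ex:agents}, the equation at $O$ is the sticky vertex condition of \cite{BBC}.

A \emph{classical solution} belongs to $C^{1,\alpha}(\Gamma)$, is $C^2$ in each face and satisfies \eqref{eq:hjb} pointwise. We also use the relaxed notion of \cite{BBC}. For $\varphi\in C^2(\Gamma)$ and $x\in\overline{\Gamma^T}$, let $F^T(x,r,\varphi)$ be the value at $x$ of the continuous extension, from $\Gamma^T$, of $\lambda r+\max_a\{-\G^a\varphi-f(\cdot,a)\}$.

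\begin{defi}
An upper semicontinuous function $v$ is a viscosity subsolution if
\[
\min\{F^T(x,v(x),\varphi):\ S(x)\subset T\in\cS\}\le0
\]
whenever $\varphi\in C^2(\Gamma)$ and $v-\varphi$ has a local maximum at $x$. A lower semicontinuous function is a supersolution if the corresponding maximum over $T$ is nonnegative at local minima. A solution is both.
\end{defi}

\subsection{Well-posedness and regularity}

\begin{thm}\label{thm:hjb}
Assume \textup{(H1)--(H2)}. There is $\alpha\in(0,1)$, depending only on $d$ and $\kappa$, such that the following hold.
\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq:hjb} has a classical solution $u$, and
\begin{equation}\label{eq:reg}
\|u\|_{C^{1,\alpha}(\Gamma)}\le C,\qquad |D^2u|\le C\rho_2^{\alpha-1}.
\end{equation}
\item[\rm(ii)] Every bounded viscosity subsolution is at most $u$, and every bounded viscosity supersolution is at least $u$. In particular, $u$ is the unique bounded viscosity solution.
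\item[\rm(iii)] The function $u$ is the value function, and the infimum is attained by a Borel feedback.
\end{enumerate}
\end{thm}

We use three known results. Let $k\le d$, and let $P^a(y)$ be symmetric $k\times k$ matrices with spectrum in $[\kappa/2,1/\kappa]$, continuous in $a$ and Lipschitz in $y$ uniformly in $a$. Let $D$ be the unit ball or half-ball, let $D'=\frac12D$, and let $\partial_0D$ be the flat part of $\partial D$, if any. The following hold for $v\in C^2(D)\cap C(\overline D)$ and all $\alpha$ below a threshold depending only on $d$ and $\kappa$.
\begin{enumerate}
\item[\bf(E1)] $\|v\|_{C^{1,\alpha}(D')}\le C\bigl(\|v\|_\infty+\|\min_aP^a:D^2v\|_\infty+\|v\|_{C^{1,\alpha}(\partial_0D)}\bigr)$. See \cite[Theorem 8.3]{CC} and \cite{LZ,SS}.
\item[\bf(E2)] If $\min_a\{P^a:D^2v+g^a\}=0$, then
\[
\|v\|_{C^{2,\alpha}(D')}\le C\bigl(\|v\|_\infty+\sup_a\|g^a\|_{C^\alpha(D)}+\|v\|_{C^{2,\alpha}(\partial_0D)}\bigr).
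\]
For $\mu\ge0$ and $g^a$ bounded in $C^\alpha$, the equation $\mu v=\min_a\{P^a:D^2v+g^a\}$ has a classical solution in any bounded convex domain, for any continuous boundary values. See \cite{Sa}.
\item[\bf(E3)] Let $F(Z,y)$ be continuous, concave in $Z$ and uniformly elliptic with the above constants. Suppose that $|F(0,y)|\le L$ and $|F(Z,y)-F(Z,0)|\le L(1+|Z|)|y|$ in $B_1$. If $|F(D^2v,y)|\le L|y|$ and $\|v\|_{L^1(B_1)}\le L$, then $v$ differs from its second-order Taylor polynomial at $0$ by at most $C_L|y|^{2+\alpha}$ in $B_{1/2}$. See \cite[Theorems 4.8, 6.6 and 8.1]{CC}.
\end{enumerate}
The next two lemmas, proved in Appendix~\ref{app:hjb}, handle the corners. We fix $\alpha$ so small that (E1)--(E3) and Lemma~\ref{lem:corner} hold.

\begin{lem}\label{lem:corner}
Let $Q=(0,\infty)^k$ and let $\alpha$ be small, depending on $d$ and $\kappa$. Suppose that $v\in C^2(Q)\cap C(\overline Q)$ equals $g$ on $\partial Q$. Then
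\[
\|v\|_{C^{1,\alpha}(\overline Q)}\le C\bigl(\|v\|_\infty+\|\min_aP^a:D^2v\|_\infty+\|g\|_{C^{1,\alpha}(\overline Q)}\bigr).
\]
\end{lem}

\begin{lem}\label{lem:ito}
If $u$ is $C^2$ in each face and satisfies \eqref{eq:reg}, then $u(X_t)-\int_0^t\G^{a_s}u(X_s)\,ds$ is a martingale for every admissible pair.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hjb}]
\emph{Existence.} We first replace the gradient terms, which couple each face to the larger ones, by differences. For $\varepsilon>0$ put $\mu=d\|b\|_\infty/\varepsilon$ and
\[
B^a_\varepsilon v(x)=\frac1\varepsilon\sum_i\Bigl[b_i^+\bigl(v(x+\varepsilon e_i)-v(x)\bigr)+b_i^-\bigl(v((x-\varepsilon e_i)^+)-v(x)\bigr)\Bigr],
\]
where $i$ ranges over $S(x)\cup E(S(x))$. Given $v\in C^{1,\alpha}(\Gamma)$, define $w=\mathcal Tv$ face by face, in order of increasing dimension. On $\Gamma^S$ it is the bounded solution of
\[
(\lambda+\mu)w=\min_a\bigl\{\tfrac12\Sigma:D^2w+f+\mu v+B_\varepsilon^av\bigr\}
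\]
that takes the values already assigned on $\partial\Gamma^S$. At $O$ this is an explicit formula. On the other faces, the solution is obtained from (E2) by exhaustion with bounded convex domains, and it is unique by the maximum principle. Lemma~\ref{lem:corner} and \eqref{eq:ext} show inductively that $w\in C^{1,\alpha}(\Gamma)$, with a norm controlled by $\varepsilon$ and $\|v\|_\infty$.

The operator $\mu+B^a_\varepsilon$ has nonnegative coefficients with sum $\mu$. The maximum principle, applied face by face, therefore gives
\[
\|\mathcal Tv-\mathcal Tv'\|_\infty\le\frac{\mu}{\lambda+\mu}\|v-v'\|_\infty,\qquad
\|\mathcal Tv\|_\infty\le\frac{\|f\|_\infty+\mu\|v\|_\infty}{\lambda+\mu}.
\]
The iterates of $0$ are bounded in $C^{1,\alpha}(\Gamma)$ and converge uniformly. Their limit is a fixed point $u^\varepsilon$, with $\|u^\varepsilon\|_\infty\le\|f\|_\infty/\lambda$.

In the equation for $u^\varepsilon$ the terms containing $\mu$ cancel, and $|B^a_\varepsilon u^\varepsilon|\le C\|Du^\varepsilon\|_\infty$. The same induction now gives
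\[
\|u^\varepsilon\|_{C^{1,\alpha}(\Gamma)}\le C(1+\|Du^\varepsilon\|_\infty),
\]
with $C$ independent of $\varepsilon$. Interpolation between $C^0$ and $C^{1,\alpha}$ absorbs the last term. Consequently, $B^a_\varepsilon u^\varepsilon$ is bounded in $C^\alpha$ on compact subsets of each face as $\varepsilon\to0$. By (E2), a subsequence of $u^\varepsilon$ converges to a classical solution $u$.

\emph{The Hessian bound.} The function
\begin{equation}\label{eq:g}
g^a=b(\cdot,a)\cdot Du+f(\cdot,a)-\lambda u
\end{equation}
is bounded in $C^\alpha$ on each face, uniformly in $a$. Subtract from $u$ its first-order Taylor polynomial at $x$, and apply (E2) in the ball of radius $\rho_1(x)$ of the face of $x$. This gives
\begin{equation}\label{eq:int}
\rho_1(x)^{1-\alpha}|D^2u|+\rho_1(x)[D^2u]_\alpha\le C\qquad\text{in }B_{\rho_1(x)/2}(x).
\end{equation}
Set $R=\rho_2(x)$. If $\rho_1(x)\ge R/8$, this proves \eqref{eq:reg} at $x$. Otherwise, let $z$ be obtained by setting the smallest positive coordinate of $x$ to zero, so that $\rho_1(z)=R$. Subtract the first-order Taylor polynomial at $z$, divide by $R^{1+\alpha}$, and rescale the half-ball of radius $R/2$ about $z$ to unit size. By \eqref{eq:int} at $z$, the values on the flat boundary are bounded in $C^{2,\alpha}$. Then (E2) gives $|D^2u(x)|\le CR^{\alpha-1}$.

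\emph{Comparison.} Since the exit rates are nonnegative, $u$ is a viscosity solution. Let $v$ be a bounded subsolution and suppose that $m=\sup(v-u)>0$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. For small $\varepsilon$, the function $v-u-\varepsilon\langle\cdot\rangle$ has a maximum at some $\bar x\in\Gamma^S$ with $(v-u)(\bar x)\ge m/2$. Near $\bar x$ define
\[
\varphi(x)=u(x_S)+\varepsilon\langle x\rangle+\sum_{j\in E(S)}\bigl[(\partial_ju(\bar x)+\varepsilon)x_j-Lx_j^2\bigr].
\]
This function is $C^2$ near $\bar x$. Because $u\in C^1(\Gamma)$, it touches $u+\varepsilon\langle\cdot\rangle$ from above at $\bar x$, for every $L$. For large $L$, ellipticity gives $F^T(\bar x,v(\bar x),\varphi)>0$ for all $T\supsetneq S$. Hence $F^S(\bar x,v(\bar x),\varphi)\le0$. Subtracting \eqref{eq:hjb} gives $\lambda m/2\le C\varepsilon$, a contradiction for small $\varepsilon$. Supersolutions are treated symmetrically.

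\emph{Verification.} Define the slack
\begin{equation}\label{eq:slack}
q^a=\G^au+f(\cdot,a)-\lambda u,\qquad\text{so that}\quad \min_aq^a=0 .
\end{equation}
By Lemma~\ref{lem:ito}, $J=u(x)+\E\int_0^\infty e^{-\lambda t}q^{a_t}(X_t)\,dt\ge u(x)$. Choose a Borel minimizer $a^*(x)$ of $q^a(x)$. Proposition~\ref{prop:exist} provides a weak solution for the coefficients $\Sigma(\cdot,a^*)$ and $b(\cdot,a^*)$, and for this pair $J=u(x)$.
\end{proof}

\subsection{The approximation scheme and its rate}

The scheme consists in finding a bounded $u_h:\Gamma_h\to\R$ such that
\begin{equation}\label{eq:scheme}
\cS_h[u_h]:=\lambda u_h+\sup_{a\in A}\{-\G_h^au_h-f(\cdot,a)\}=0 .
\end{equation}
If $\tau$ is a small enough multiple of $h$, then $I+\tau\G_h^a$ is a transition matrix, and \eqref{eq:scheme} has the semi-Lagrangian form
\[
u_h=(1+\lambda\tau)^{-1}\inf_a\{\tau f+(I+\tau\G_h^a)u_h\}.
\]
The right-hand side is an order-preserving contraction. Hence $u_h$ exists and is unique, and for bounded $v$ and $\varepsilon\ge0$,
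\begin{equation}\label{eq:dcomp}
\pm\cS_h[v]\le\varepsilon\quad\Longrightarrow\quad\pm(v-u_h)\le\varepsilon/\lambda .
\end{equation}

\begin{thm}\label{thm:rate}
Assume \textup{(H1)--(H2)} and \textup{(S1)--(S2)}. There are $C,h_0>0$ such that
\[
\sup_{\Gamma_h}|u_h-u|\le C\sqrt h\qquad\text{for all }h\in(0,h_0).
\]
\end{thm}

We first set up the main local estimate. On each face of positive dimension, let $\zeta$ be a smooth radial probability density supported in $\overline B_{1/2}$ and positive on $\overline B_{1/4}$. Let $\zeta_r$ be its rescaling by $r$, and let $u_r=\zeta_r*u$ be the convolution within that face. For a constant $K\ge8M$ to be chosen, put
\[
r_m=2^mK\delta,\qquad \omega_m=2^{-1-3m/2},\qquad m\ge0 .
\]
Then $\sum_m\omega_m<1$ and $\sum_m\omega_mr_m\le CK\delta$. Constants written $C_K$ may depend on $K$, and the others do not.

Fix $x\in\Gamma_h\cap\Gamma^S$ with $S\ne\emptyset$, and set
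\[
W=\rho_2(x)^{\alpha-1},\qquad \cM=\{m\ge0:\ 8r_m\le\rho_1(x)\}.
\]
For $j\in E(S)$, $y\in\Gamma^S$ and $0<t\le\rho_1(y)$, we have $\rho_2(y+te_j)=\rho_1(y)$. So \eqref{eq:reg} on the adjacent faces gives
\begin{equation}\label{eq:exit}
|D^2u(y+te_j)|\le C\rho_1(y)^{\alpha-1}.
\end{equation}
Letting $t\to0$, we see that the function $g^a$ in \eqref{eq:g} has Lipschitz constant at most $C\rho_1(x)^{\alpha-1}$ on the ball $B_{\rho_1(x)/2}(x)$ of $\Gamma^S$. On that ball, the frozen slack therefore satisfies
\begin{equation}\label{eq:frozen}
\hat q^a(y):=\tfrac12\Sigma(x,a):D^2u(y)+g^a(x),\qquad|\hat q^a(y)-q^a(y)|\le\Lambda|y-x|,
\end{equation}
with $\Lambda=C\rho_1(x)^{\alpha-1}$. In particular,
\[
G^a_m:=(\zeta_{r_m}*\hat q^a)(x)+\Lambda r_m\ge0\qquad\text{for }m\in\cM .
\]
Finally, let $\err(\varphi)$ be the maximum, over $v\in\mathbb Z^S$ with $|v|\le M$, of
\[
\bigl|\delta^{-2}\bigl(\varphi(x+\delta v)-2\varphi(x)+\varphi(x-\delta v)\bigr)-D^2\varphi(x)v\cdot v\bigr| .
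\]
The next lemma bounds the truncation error by a small multiple of the averaged slack, for every control. It is proved in Appendix~\ref{app:scheme}.

\begin{lem}\label{lem:key}
If $\cM\ne\emptyset$, then for every $a\in A$,
\[
\err(u)+\sum_{m\in\cM}\omega_m\err(u_{r_m})\le CK^{-\alpha}\sum_{m\in\cM}\omega_mG^a_m+C_KV_h(x).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: the corrector.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$. Define
\[
w_r(y)=\sum_{\emptyset\ne T\in\cS}\ \prod_{i\in T}\chi\Bigl(\frac{y_i}r\Bigr)\prod_{i\notin T}\Bigl(1-\chi\Bigl(\frac{y_i}r\Bigr)\Bigr)\,(u_r-u)(y_T),
\qquad w=\sum_{m:\,r_m\le1}\omega_mw_{r_m}.
\]
In the term indexed by $T$, the convolution is taken in $\Gamma^T$. That term vanishes unless $y_i\ge2r$ for all $i\in T$, so $w_r$ is well defined and $C^2$. Since $u$ is Lipschitz, $|w_r|\le Cr$, and hence $|w|\le C_K\delta$.

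Let $x\in\Gamma_h\cap\Gamma^S$ and $r=r_m\le1$. The function $w_r$ has three further properties.
\begin{enumerate}
\item[(a)] $w_r(x+\delta e_j)=w_r(x)$ for $j\in E(S)$, because $\chi(\delta/r)=0$.
\item[(b)] $|D^lw_r|\le Cr^{2-l}W$ within distance $M\delta$ of $x$, for $l=0,1,2$. Indeed, only sets $T\subset S$ contribute, and $\rho_2(x_T)\ge\rho_2(x)$. So \eqref{eq:reg} and the symmetry of $\zeta$ give this bound for $u_r-u$ near $x_T$.
\item[(c)] If $m\in\cM$, then $w_r=u_r-u$ on $\Gamma^S$ within distance $M\delta$ of $x$.
\end{enumerate}

\emph{Step 2: the residual.} Put
\[
R^a_\pm=\G_h^a(u\pm w)(x)+f(x,a)-\lambda(u\pm w)(x).
\]
We claim that $K$ can be fixed so that
\begin{equation}\label{eq:res}
R^a_+\ge-C_KV_h(x)\quad\text{for all }a,\qquad R^a_-\le C_KV_h(x)\quad\text{if }q^a(x)=0 .
\end{equation}

By \eqref{eq:exit}, the exit differences of $u$ have error at most $C\delta\rho_1^{\alpha-1}$. The centered first differences have error at most $C\delta W$, and $|L_h^au(x)|\le CW$. These two bounds follow from the Hessian estimate if $\rho_2(x)\ge2M\delta$, and from the $C^{1,\alpha}$ estimate otherwise. By (a) and (b), the first-order terms in $\G_h^aw$ are at most $C_K\delta W$. Since $W\le\rho_1^{\alpha-1}$, we obtain
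\begin{equation}\label{eq:res1}
R_\pm^a=q^a(x)+\bigl(L_h^au-\tfrac12\Sigma:D^2u\bigr)(x)\pm L_h^aw(x)+O_K(V_h(x)).
\end{equation}
At $x=O$ the second-order terms are absent, and \eqref{eq:res} follows. If $\cM=\emptyset$, then $\rho_1(x)<8K\delta$. The second-order terms are then $O(W)=O_K(V_h(x))$, and \eqref{eq:res} follows again.

In the remaining case (S2) applies. By (b), the indices $m\notin\cM$ contribute at most $C_K(\delta/\rho_1)^{3/2}W$ to $L_h^aw(x)$. For $m\in\cM$ we use (c) and the identity
\[
\tfrac12\Sigma(x,a):(D^2u_{r_m}-D^2u)(x)=G^a_m-\Lambda r_m-q^a(x).
\]
Write $\Omega=\sum_{\cM}\omega_m<1$ and $\mathcal Q=\sum_{\cM}\omega_mG_m^a\ge0$. Since $\sum_m\omega_m\Lambda r_m\le C_KV_h(x)$, equation \eqref{eq:res1} and Lemma~\ref{lem:key} give
\[
\bigl|R_\pm^a-(1\mp\Omega)q^a(x)\mp\mathcal Q\bigr|\le CK^{-\alpha}\mathcal Q+C_KV_h(x).
\]
Choose $K$ with $CK^{-\alpha}\le1$. As $q^a\ge0$, this proves \eqref{eq:res}.

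\emph{Step 3: conclusion.} By \eqref{eq:slack}, at every $x$ some control has $q^a(x)=0$. Combining \eqref{eq:res} with Lemma~\ref{lem:barrier}, and taking $C_1$ large, we get
\[
\cS_h[u+w-C_1\delta\Psi_h]\le C\delta,\qquad \cS_h[u-w+C_1\delta\Psi_h]\ge-C\delta .
\]
Both arguments of $\cS_h$ are within $C\delta$ of $u$. The theorem now follows from \eqref{eq:dcomp}.
\end{proof}

\begin{cor}\label{cor:bbc}
For fixed $\eta>0$, under the assumptions of \cite[Section 4]{BBC}, the semi-Lagrangian scheme defined there converges with uniform error $O(\sqrt h)$ on its grid.
\end{cor}

\begin{proof}
Use the coordinates of Example~\ref{ex:agents}, with $p_{e_\iota}=1$ on edge $\iota$. The solution $v_h$ of that scheme is bounded uniformly in $h$ and satisfies
\begin{equation}\label{eq:bbc}
\lambda\bigl(1+\tfrac\delta\eta\mathbf 1_{\{x=O\}}\bigr)v_h+\sup_a\{-(1-\lambda h)\G_h^av_h-f\}=0 .
\end{equation}
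Division by $1-\lambda h$ gives $|\cS_h[v_h]|\le C\delta$. Now apply \eqref{eq:dcomp} and Theorem~\ref{thm:rate}.
\end{proof}

\section{Explicit examples}\label{sec:examples}

\subsection{Sharpness of the rate}

Take $\Gamma=[0,\infty)$ and no control. Let $\Sigma=1$, $b=0$ and $f=1$ for $x>0$, and let $b(O)=1/\eta$ and $f(O)=0$. With $\beta=\sqrt{2\lambda}$, the solution is
\[
u(x)=\frac1\lambda-\frac{\eta}{\beta+\eta\lambda}\,e^{-\beta x}.
\]
The solutions of \eqref{eq:scheme} and \eqref{eq:bbc} both have the form $1/\lambda+B_hz_h^{\,j}$ at $x=j\delta$, with $z_h=1-\beta\delta+\lambda\delta^2+O(\delta^3)$. The equation at $O$ determines $B_h$ and gives
\[
u_h(O)-u(O)=-\frac{\eta\lambda\sqrt h}{(\beta+\eta\lambda)^2}+O(h),\qquad
v_h(O)-u(O)=-\frac{\sqrt h}{\beta+\eta\lambda}+O(h).
\]
So Theorem~\ref{thm:rate} and Corollary~\ref{cor:bbc} cannot be improved, even when the data are constant on each face.

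Over the class (H1)--(H2) with fixed bounds, no method that samples the data only on $\Gamma_h$ does better. Indeed, on the half-line take $b\equiv0$. The $1$-Lipschitz costs $0$ and $\operatorname{dist}(x,\delta\mathbb Z)$ agree on $\Gamma_h$. Their solutions differ by at least $c\delta$ on $[1,2]$, because the Dirichlet Green function of $\lambda-\frac12\partial_{xx}$ is bounded below on $[1,2]^2$.

\subsection{Singularities at the corners}

Take $\Gamma=[0,\infty)^2$ and $b\equiv0$. In the open quadrant, let the two noises have unit variance and correlation $\varrho\in(0,1)$, and let $f=1$. Let $f=0$ on the boundary. Then $u=0$ on both axes, so $Du(O)=0$.

A linear change of variables maps the quadrant to a sector of angle $\xi=\arccos(-\varrho)\in(\pi/2,\pi)$, in which $u$ is positive and superharmonic. By Hopf's lemma and the maximum principle, $u\ge c\,r^{\pi/\xi}\sin(\pi\theta/\xi)$ for $r\le1$, in polar coordinates. Hence $D^2u$ is unbounded, and $u\notin C^{1,\alpha'}(\Gamma)$ for any $\alpha'>\pi/\xi-1$. This threshold tends to $0$ as $\varrho\to1$, while the rate in Theorem~\ref{thm:rate} remains $\sqrt h$ for each fixed $\varrho$.

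\appendix

\section{Proofs for the random-walk scheme}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We use two elementary facts. First, if $\psi\le\tilde\psi$ with equality at $x$, then $\G_h^a\psi(x)\le\G_h^a\tilde\psi(x)$. Second, the second difference quotient in direction $v$ equals $\int_{-1}^1(1-|t|)\,\partial_v^2\psi(x+t\delta v)\,dt$. For $z\ge0$ put $\vartheta(z)=\sqrt{\delta^2+\delta z}-\delta$, so that
\[
0\le\vartheta\le z/2,\qquad0\le\vartheta'\le\tfrac12,\qquad\vartheta''=-\tfrac14\delta^{1/2}(\delta+z)^{-3/2}.
\]

\emph{One coordinate.} Let $\phi(z)=2z-z^{1+\alpha}+\vartheta(z)$ on $[0,1]$, and extend $\phi$ by the constant $\phi(1)$. It is concave, bounded and Lipschitz, uniformly in $\delta$. Set $\Phi(x)=\sum_i\phi(x_i)$. All second differences of each $\phi(x_i)$ are nonpositive. For $0<x_i\le\frac12$, the quotient in direction $e_i$ is at most $-c(x_i^{\alpha-1}+\delta^{1/2}x_i^{-3/2})$. By (S1),
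\begin{equation}\label{eq:Phi}
\G_h^a\Phi\le C-c\bigl(\rho_1^{\alpha-1}+\delta^{1/2}\rho_1^{-3/2}\bigr).
\end{equation}

\emph{Two coordinates.} Fix $i\ne j$ and write $s=x_i+x_j$. Define
\[
\psi_j=s^{\alpha-1}\bigl(2x_j+\vartheta(x_j)\bigr)-\frac{x_j^{1+\alpha}}s,\qquad
\Psi_{ij}=\min\{1,\ \varepsilon s^\alpha,\ \psi_i,\ \psi_j\},
\]
where $\psi_i$ is defined symmetrically, $\Psi_{ij}=0$ for $s=0$, and $\varepsilon\le1/(4M)$ will be fixed below. We have
\begin{equation}\label{eq:psi}
s^{\alpha-1}x_j\le\psi_j\le3s^{\alpha-1}x_j .
\end{equation}
Put $U_{ij}=\delta^{1/2}(x_i\wedge x_j)^{-3/2}s^{\alpha-1}$ if $x_ix_j>0$, and $U_{ij}=0$ otherwise. We claim that
\begin{equation}\label{eq:pair}
\G_h^a\Psi_{ij}\le C\rho_1^{\alpha-1}-cU_{ij}.
\end{equation}

If $x_i=x_j=0$, then $\Psi_{ij}$ vanishes at $x$ and at all its neighbors, since only one coordinate can become positive in one jump. If $x_j=0<x_i$, only the exit in direction $e_j$ contributes, and it gives at most $Cx_i^{\alpha-1}$ by \eqref{eq:psi}. The case $x_i=0<x_j$ is symmetric.

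Suppose now that $x_i,x_j\ge\delta$. By the first fact, it suffices to estimate $\G_h^a$ on a function that attains the minimum at $x$. There are three cases.
\begin{itemize}
\item The minimum is $1$. Then \eqref{eq:psi} gives $x_i,x_j\ge c$, so $U_{ij}\le C$, and the generator vanishes on constants.
\item The minimum is $\varepsilon s^\alpha$. Then $x_i\wedge x_j\ge\varepsilon s/3$, so $U_{ij}\le C_\varepsilon s^{\alpha-2}$. Concavity and (S1) give $L_h^a(s^\alpha)\le-cs^{\alpha-2}$. The first-order terms are $O(s^{\alpha-1})$.
\item The minimum is $\psi_j$, the case of $\psi_i$ being symmetric. Then $x_j\le\varepsilon s$, so $s\ge4M\delta$ and $s$ varies by at most a factor $2$ on the stencil. Differentiation gives
\[
\partial_v^2\psi_j=v_j^2\Bigl(s^{\alpha-1}\vartheta''(x_j)-\alpha(1+\alpha)\frac{x_j^{\alpha-1}}s\Bigr)+O(|v|^2s^{\alpha-2}).
\]
By the second fact and (S1),
\[
L_h^a\psi_j\le-cU_{ij}-c\,x_j^{\alpha-1}/s+Cs^{\alpha-2},
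\]
with constants independent of $\varepsilon$. Since $x_j^{\alpha-1}/s\ge\varepsilon^{\alpha-1}s^{\alpha-2}$, we can fix $\varepsilon$ so that the last two terms have nonpositive sum. The first-order terms are again $O(s^{\alpha-1})$.
\end{itemize}
As $s\ge\rho_1$, this proves \eqref{eq:pair}.

If $\rho_2(x)<1$, the second term of $V_h/\delta$ is at most $CU_{ij}$, where $x_i$ and $x_j$ are the two smallest positive coordinates. If $\rho_2(x)=1$, that term appears in \eqref{eq:Phi}. Thus $\Psi_h=C_1\bigl(\sum_{i<j}\Psi_{ij}+C_2\Phi\bigr)$ has the required properties when $C_2$ and then $C_1$ are large.
\end{proof}

\section{Proofs for the HJB equation}\label{app:hjb}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Normalize the sum of the three norms on the right to be $1$.

\emph{Step 1: a barrier of degree larger than one.} Fix $i\ne j$ and consider the wedge $\{y\in\R^k:\ y_i,y_j\ge0\}$. Put
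\[
\nu=\frac{e_i-e_j}{\sqrt2},\qquad\hat y=\frac y{|y|},\qquad t=\nu\cdot\hat y,\qquad\pi=\nu-t\hat y .
\]
In the wedge, $|\pi|^2=1-t^2\ge\frac12$. For $\phi(t)=2-\cosh(Lt)$,
\[
D^2\bigl(|y|\phi(t)\bigr)=|y|^{-1}\bigl[(\phi-t\phi')(I-\hat y\otimes\hat y)+\phi''\,\pi\otimes\pi\bigr].
\]
Here $\phi-t\phi'\le(1+L)\cosh(Lt)$ and $\phi''=-L^2\cosh(Lt)$. So for large $L$, the function
\[
\psi_0=|y|\phi(t)+L'(y_i+y_j)
\]
satisfies $P:D^2\psi_0\le-2/|y|$ in the wedge, for every matrix $P$ with spectrum in $[\kappa/2,1/\kappa]$. Since $|y||t|\le y_i+y_j$, we also have $\psi_0\ge|y|$ for large $L'$. Now let $\psi=|y|^\alpha\psi_0$. Then $D^2\psi=|y|^\alpha(D^2\psi_0+O(\alpha/|y|))$. For $\alpha$ small, depending only on $d$ and $\kappa$, it follows that
\[
|y|^{1+\alpha}\le\psi\le C|y|^{1+\alpha},\qquad P:D^2\psi\le-|y|^{\alpha-1}.
\]

\emph{Step 2: expansion at a corner.} Let $z\in\overline Q$ with $z_i=z_j=0$, and let $\ell_z$ be the first-order Taylor polynomial of $g$ at $z$. On the boundary of $Q\cap B_1(z)$ we have $|v-\ell_z|\le C\psi(\cdot-z)$. At each interior point, some $P^a$ satisfies $|P^a:D^2v|\le1$. The maximum principle gives
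\begin{equation}\label{eq:cornerexp}
|v(x)-\ell_z(x)|\le C|x-z|^{1+\alpha}
\end{equation}
in $Q\cap B_1(z)$. Outside that ball the inequality is trivial.

\emph{Step 3: conclusion.} Let $x\in Q$ and $R=\rho_2(x)$. The ball $B_R(x)$ meets at most one coordinate hyperplane. If $R<1$, let $z$ be obtained by setting the two smallest coordinates of $x$ to zero. By \eqref{eq:cornerexp}, $|v-\ell_z|\le CR^{1+\alpha}$ in $Q\cap B_R(x)$. Rescaling (E1) and covering by balls and half-balls, we get
\[
|Dv(x)-Dg(x)|\le CR^\alpha,\qquad[Dv]_{\alpha;\,Q\cap B_{R/2}(x)}\le C .
\]
If $R=1$, the same bounds follow directly from (E1). The second bound controls $|Dv(x)-Dv(y)|$ for $|x-y|<R/2$. If $|x-y|\ge R/2$, then $\rho_2(x)$ and $\rho_2(y)$ are at most $3|x-y|$, and the first bound gives $|Dv(x)-Dv(y)|\le C|x-y|^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
Extend a function $g$ on $[0,\infty)$ by $g(-z)=2g(0)-g(z)$, and convolve it with an even mollifier supported in $[-\varepsilon,\varepsilon]$. This operation preserves affine functions and the value at $0$. Apply it in each coordinate to the extension $\bar u$ in \eqref{eq:ext}, and call the resulting smooth function $u^{(\varepsilon)}$.

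Subtracting first-order Taylor polynomials shows that $u^{(\varepsilon)}\to\bar u$ and $Du^{(\varepsilon)}\to D\bar u$ uniformly. It also shows that all second derivatives of $u^{(\varepsilon)}$ are bounded by $C\varepsilon^{\alpha-1}$. On $\Gamma^S\cap\{\rho_1>2\varepsilon\}$, the function $u^{(\varepsilon)}$ is an ordinary mollification of $u|_{\Gamma^S}$. Hence its Hessian along each face converges pointwise to $D^2u$ and is dominated by $C\rho_1^{\alpha-1}$. By (H1), only this Hessian enters It\^o's formula for $u^{(\varepsilon)}(X_t)$. Dominated convergence and \eqref{eq:occ} allow us to pass to the limit in $L^1$.
\end{proof}

\section{Proofs for the discrete HJB scheme}\label{app:scheme}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Identify the plane of $\Gamma^S$ with $\R^k$ and move $x$ to the origin. Write $\rho=\rho_1(x)$, $G_m=G^a_m$, and $P^{a'}=\frac12\Sigma(x,a')$ for $a'\in A$. Let $\mathcal P$ be the affine space of polynomials $p$ of degree at most $3$ with
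\[
P^a:D^2p+g^a(x)\equiv0 .
\]
For $m\in\cM$ define
\[
e_m=r_m^{-2}\min_{p\in\mathcal P}\ \avg_{B_{r_m}}|u-p| .
\]
Adding a bounded multiple of $|y|^2$ to the first-order Taylor polynomial of $u$ gives an element of $\mathcal P$. So $e_m\le CW$ by \eqref{eq:reg}.

\emph{Step 1: the slack controls $e_m$.} Let $r=r_m$ with $m\in\cM$, and let $p$ attain the minimum. Then $P^a:D^2(u-p)=\hat q^a$. By \eqref{eq:slack} and \eqref{eq:frozen}, $\hat q^a+\Lambda r\ge0$ in $B_r$. Since $\zeta$ is positive on $\overline B_{1/4}$, this sign condition gives
\[
\avg_{B_{r/4}}|\hat q^a|\le C(G_m+\Lambda r).
\]
In $B_{r/4}$ write $u-p=v_1+H$. Here $v_1$ is the potential of $\hat q^a\mathbf 1_{B_{r/4}}$, formed with the fundamental solution of $P^a:D^2$ normalized at scale $r$, and $P^a:D^2H=0$. Then
\[
\avg_{B_{r/4}}|v_1|\le Cr^2(G_m+\Lambda r),\qquad\avg_{B_{r/4}}|H|\le Cr^2(e_m+G_m+\Lambda r).
\]
The cubic Taylor polynomial $H_3$ of $H$ also satisfies $P^a:D^2H_3=0$, so $p+H_3\in\mathcal P$. The interior estimate for $D^4H$ yields, for $3\le n\le m$,
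\[
e_{m-n}\le C2^{-2n}e_m+C_n(G_m+\Lambda r_m).
\]
Fix $n$ with $C2^{-2n}\le2^{-7n/4}$. Iterate up to the largest scales in $\cM$, which are comparable to $\rho$, and use $e_l\le CW$ there. Since $\sum_{l\ge m}2^{-7(l-m)/4}r_l\le Cr_m$, the result is
\[
e_m\le C\Bigl[\Bigl(\frac{r_m}\rho\Bigr)^{7/4}W+\Lambda r_m+\sum_{l\in\cM,\ l\ge m}2^{-7(l-m)/4}G_l\Bigr].
\]
Multiply by $\omega_m$ and sum. Because $1<\frac32<\frac74$, the geometric sums give
\begin{equation}\label{eq:sum}
\sum_{m\in\cM}\omega_me_m\le C\sum_{m\in\cM}\omega_mG_m+C\Bigl(\frac{K\delta}\rho\Bigr)^{3/2}W+CK\delta\Lambda
\le C\sum_{m\in\cM}\omega_mG_m+C_KV_h(x).
\end{equation}

\emph{Step 2: the mollified functions.} Fourth derivatives annihilate cubic polynomials, so $|D^4u_{r_m}|\le Cr_m^{-2}e_m$ in $B_{r_m/2}$. Symmetric second differences are exact on cubic polynomials, and therefore
\begin{equation}\label{eq:errmoll}
\err(u_{r_m})\le C(\delta/r_m)^2e_m\le CK^{-2}e_m .
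\end{equation}

\emph{Step 3: the function $u$.} Let $r=r_0=K\delta$, let $p$ attain the minimum in $e_0$, and put $v=u-p$ and $\mathcal E=e_0+\Lambda r$. The functions
\[
\ell^{a'}(y)=P^{a'}:D^2p(y)+g^{a'}(x),\qquad a'\in A,
\]
are affine, and $\ell^a\equiv0$. We have no direct bound on their slopes, but we now show that the slopes are small for the controls that matter.

In $B_r$ we have $P^{a'}:D^2v+\ell^{a'}=\hat q^{a'}\ge-\Lambda r$. Convolving with $\zeta_r$, which preserves affine functions, gives $\ell^{a'}\ge-C_1\mathcal E$ in $B_{r/2}$ for every $a'$. The slope of a nonnegative affine function on a ball is controlled by its values, so
\begin{equation}\label{eq:slope}
|D\ell^{a'}|\le\frac4r\bigl(\ell^{a'}(y)+C_1\mathcal E\bigr)\qquad\text{for every }y\in B_{r/4}.
\end{equation}
Define
\[
F(Z,y)=\min_{a'\in A}\{P^{a'}:Z+\ell^{a'}(y)\}.
\]
This operator is concave and uniformly elliptic in $Z$, and $-C_1\mathcal E\le F(0,y)\le0$ in $B_{r/4}$. If $a'$ attains the minimum at $(Z,y)$, comparison with $a$ gives $\ell^{a'}(y)\le C|Z|$. Then \eqref{eq:slope} implies
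\[
|F(Z,y)-F(Z,0)|\le C(|Z|+\mathcal E)\,|y|/r\qquad\text{in }B_{r/4}.
\]
Moreover, \eqref{eq:slack} and \eqref{eq:frozen} give
\[
|F(D^2v(y),y)|=\bigl|\min_{a'}\hat q^{a'}(y)\bigr|\le\Lambda|y|\le\mathcal E|y|/r .
\]
Thus (E3) applies to $z\mapsto v(rz/4)/(\mathcal E(r/4)^2)$, with a constant $L$ independent of $K$. In $B_{r/8}$, the function $v$ therefore differs from its second-order Taylor polynomial by at most $C\mathcal Er^{-\alpha}|y|^{2+\alpha}$. This ball contains the stencil, because $K\ge8M$. Symmetric second differences are exact on $p$, so
\[
\err(u)=\err(v)\le CK^{-\alpha}(e_0+\Lambda K\delta).
\]
Finally, $e_0\le2\sum_{\cM}\omega_me_m$. Together with \eqref{eq:sum} and \eqref{eq:errmoll}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{An} A. Anagnostakis, General diffusions on metric graphs as limits of space-time Markov chains, arXiv:2507.23724.
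\bibitem{BCbook} G. Barles and E. Chasseigne, \emph{On Modern Approaches of Hamilton--Jacobi Equations and Control Problems with Discontinuities}, Birkh\"auser, 2024.
\bibitem{BCv} G. Barles and E. Chasseigne, Some comparison results for first-order Hamilton--Jacobi equations and second-order fully nonlinear parabolic equations with Ventcell boundary conditions, preprint, 2024.
\bibitem{BJ} G. Barles and E. R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations, \emph{Math. Comp.} 76 (2007).
\bibitem{BLT} G. Barles, O. Ley and E. Topp, Degenerate elliptic PDEs on a network with Kirchhoff conditions, preprint, 2025.
\bibitem{BBC} A. Basti, J. Berry and F. Camilli, Markov chain approximation of sticky diffusions and Hamilton--Jacobi--Bellman equations on networks, arXiv:2607.26709.
\bibitem{BeC} J. Berry and F. Colantoni, Sticky diffusions on star graphs: characterization and It\^o formula, arXiv:2411.05441.
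\bibitem{BH} N. Bou-Rabee and M. Holmes-Cerfon, Sticky Brownian motion and its numerical solution, \emph{SIAM Rev.} 62 (2020).
\bibitem{CC} L. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, American Mathematical Society, 1995.
\bibitem{CSi} L. Caffarelli and L. Silvestre, On the Evans--Krylov theorem, \emph{Proc. Amer. Math. Soc.} 138 (2010).
\bibitem{CSo} L. Caffarelli and P. E. Souganidis, A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs, \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{DK} H. Dong and N. V. Krylov, The rate of convergence of finite-difference approximations for parabolic Bellman equations with Lipschitz coefficients in cylindrical domains, \emph{Appl. Math. Optim.} 56 (2007).
\bibitem{FGV} T. Fattler, M. Grothaus and R. Vo{\ss}hall, Construction and analysis of a sticky reflected distorted Brownian motion, arXiv:1409.7171.
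\bibitem{FW} M. Freidlin and A. Wentzell, Diffusion processes on graphs and the averaging principle, \emph{Ann. Probab.} 21 (1993).
\bibitem{HW} C. Howitt and J. Warren, Consistent families of Brownian motions and stochastic flows of kernels, \emph{Ann. Probab.} 37 (2009).
\bibitem{JH} C. Jiang and M. Holmes-Cerfon, A modified Euler--Maruyama method to simulate a one-dimensional sticky diffusion, arXiv:2606.27259.
\bibitem{Ko} V. Konarovskyi, Coalescing-fragmentating Wasserstein dynamics: particle approach, arXiv:1711.03011.
\bibitem{K1} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{K2} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000).
\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
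\bibitem{LZ} Y. Lian and K. Zhang, Boundary pointwise $C^{1,\alpha}$ and $C^{2,\alpha}$ regularity for fully nonlinear elliptic equations, arXiv:1901.06060.
\bibitem{LT} Y. Luo and N. S. Trudinger, Linear second order elliptic equations with Venttsel boundary conditions, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 118 (1991).
\bibitem{Mi} K. Miller, Barriers on cones for uniformly elliptic operators, \emph{Ann. Mat. Pura Appl.} 76 (1967).
\bibitem{MW} T. S. Motzkin and W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, \emph{J. Math. and Physics} 31 (1953).
\bibitem{NP} S. Nicaise and O. M. Penkin, Poincar\'e--Perron's method for the Dirichlet problem on stratified sets, \emph{J. Math. Anal. Appl.} 296 (2004).
\bibitem{RS} M. Z. R\'acz and M. Shkolnikov, Multidimensional sticky Brownian motions as limits of exclusion processes, \emph{Ann. Appl. Probab.} 25 (2015).
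\bibitem{Sa} M. V. Safonov, On the classical solution of nonlinear elliptic equations of second order, \emph{Math. USSR-Izv.} 33 (1989).
\bibitem{SS} L. Silvestre and B. Sirakov, Boundary regularity for viscosity solutions of fully nonlinear elliptic equations, \emph{Comm. Partial Differential Equations} 39 (2014).
\end{thebibliography}

\end{document}
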